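# The Transport Norm Sets the Minimax Rate of Distribution-Augmented Out-of-Distribution Detection with Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional-Augmented OOD Learning (DAL; Wang et al., 2023) trains an out-of-distribution detector against a Wasserstein ball of radius $\rho$ around auxiliary outliers. We determine how far its excess risk guarantee can be improved for 0–1 detection losses, features in $[-1,1]^d$, a normalized $\ell_p$ transport cost and $\rho\le1/100$, with the best linear detector as benchmark.

Suppose there are $n\ge\rho^{-2}$ in-distribution points, at least $n$ auxiliary points, and $d\ge n$. Up to logarithmic factors, the minimax expected excess risk of detectors with binary outputs is
$$(\rho^2n)^{-p/(p+2)}\ \ \text{for }1\le p\le2,\qquad \min\Big\{\sqrt{p/(\rho^2n)},\,(\rho^2n)^{-1/3}\Big\}\ \ \text{for }2\le p\le\infty .$$
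The lower bound holds for detectors of any architecture. The upper bound is attained by minimizing the DAL objective exactly and then lowering the threshold. Without that step, for finite $p$ and $d\gg n$, DAL can reject almost all in-distribution inputs. For the $\ell_1$ cost used by DAL, we find the rate in every dimension and for all sample sizes. We also show that randomized decisions improve its exponent from $1/3$ to $1/2$.

## 1 Introduction

A classifier deployed in the open world must flag out-of-distribution (OOD) inputs. Outlier exposure (Hendrycks et al., 2019) teaches it to do so with auxiliary outliers, which may differ from those met later. Wang et al. (2023) address this mismatch with DAL. It minimizes the in-distribution (ID) risk plus the worst OOD risk over a Wasserstein ball around the auxiliary data.

Their excess risk bound has one term for the $n$ ID points and one for the $m$ auxiliary points. For a model with $d$ parameters, the ID term has order $\sqrt{d/n}$, whatever the radius or transport cost. This looks natural, since the ID distribution is never perturbed. It is also the term that matters when auxiliary data are plentiful. We ask *how small the ID term can be made*.

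We answer this for 0–1 losses and a linear head on bounded features. For $\ell_p$ costs with $p\le2$, existing VC and margin bounds give $\min\{\sqrt{d/n},(\rho^2n)^{-1/4}\}$ (Section 3). The true dimension-free exponent is larger than $1/4$ and depends on the cost. It rises from $1/3$ at $p=1$ to $1/2$ at $p=2$, stays there for each fixed finite $p$, and returns to $1/3$ at $p=\infty$.

Under the assumptions of Section 2, our contributions are the following.

- We prove a lower bound for every $\ell_p$ cost and every detector with binary outputs, in sufficiently high dimension (Theorem 2).
- When $m\ge n$, we match it up to logarithms by lowering the threshold of DAL (Theorem 3). The main step uses uniform convexity of the dual norm to bound the entropy of near-optimal detectors, although the objective is neither convex nor continuous. For finite $p$, unmodified DAL has no dimension-free guarantee (Theorem 1).
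- For the $\ell_1$ cost, we determine the rates of DAL, of binary detectors and of randomized detectors for all $n,m,d$, the first two up to logarithms (Theorem 4).

Appendix A discusses earlier work, and Appendix B collects the notation.

## 2 Outlier Exposure

Throughout, $d\ge3$, $0<\rho\le1/100$, $1\le p\le\infty$ and $1/p+1/q=1$. We use the normalization
$$\langle v,x\rangle=\frac1d\sum_jv_jx_j,\qquad \|x\|_p=\Big(\frac1d\sum_j|x_j|^p\Big)^{1/p},\qquad\|x\|_\infty=\max_j|x_j|.$$
These norms increase with $p$, and $\|\cdot\|_q$ is dual to $\|\cdot\|_p$. Let $\mathrm W$ be the Wasserstein-1 distance on $\mathbb R^d$ with cost $\|x-x'\|_p$. The letters $c,C,c_i,C_i$ denote positive absolute constants, independent of $p$.

**Problem 1.** The ID distribution $P$ and the auxiliary distribution $A$ are supported on $[-1,1]^d$. Given $n$ independent draws from $P$ and $m$ from $A$, output a measurable $f:\mathbb R^d\to[0,1]$ with small risk
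$$R(f)=\mathbb E_P[1-f]+\sup_{\mathrm W(Q,A)\le\rho}\mathbb E_Q f .$$

Here $f(x)$ is the probability of accepting $x$ as ID. A detector is *hard* if its values lie in $\{0,1\}$, as for any thresholded score. General detectors are called *soft*. The risk $R$ is the DAL risk with 0–1 detection losses and trade-off parameter one.

**Model and Risks.** For $\theta=(v,b)$, let $s_\theta(x)=\langle v,x\rangle+b$ and $f_\theta=\mathbf 1[s_\theta\ge0]$. We write $\theta+t$ for $(v,b+t)$. The benchmark is $V=\inf_\theta R(f_\theta)$. Define
$$\mathcal M_{\rm hard}=\inf_{\hat f\text{ hard}}\ \sup_{P,A}\ \big(\mathbb E R(\hat f)-V\big),$$
and define $\mathcal M_{\rm soft}$ likewise. Learners may randomize during training and may output nonlinear detectors.

**Learning Strategy.** Let $\psi(s)=\min\{1,(1+s)_+\}$, and put
$$I(\theta)=P(s_\theta<0),\qquad J(\theta)=\rho\|v\|_q+\mathbb E_A\psi(s_\theta),\qquad \Theta^0=\{\|v\|_q\le1/\rho,\ |b|\le2/\rho\}.$$
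The next lemma is the one-sided form of the ramp loss reformulation of Ho-Nguyen and Wright (2023).

**Lemma 1.** *We have $R(f_\theta)\le I(\theta)+J(\theta)$ for all $\theta$, and $V=\inf_{\mathbb R^{d+1}}(I+J)=\min_{\Theta^0}(I+J)$.*

Let $\hat I,\hat J$ be the empirical versions of $I,J$. A *DAL solution* is any measurable choice of
$$\hat\theta\in\arg\min_{\Theta^0}(\hat I+\hat J).$$
By Lemma 1, $f_{\hat\theta}$ minimizes the empirical version of $R$ among linear detectors.

## 3 Motivation

The objective contains a norm penalty, so one might expect DAL to generalize in every dimension. It does not.

**Theorem 1 (Failure of DAL).** *Let $p<\infty$. For every $n$ there are $P,A$ with $V\le2\rho$ such that, for every $m$ and every DAL solution,*
$$\mathbb ER(f_{\hat\theta})-V\ge\tfrac1{15}\min\{1,d/n\}.$$
*If $d\ge6n$, then $f_{\hat\theta}$ always rejects ID mass at least $1-3n/d$.*

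DAL pushes its boundary up against the ID sample. A familiar remedy from one-class classification is to lower the threshold afterwards (Schölkopf et al., 2001). Lowering it by $\eta$ increases $J$ by at most $\eta$. For $p\le2$, the margin bound of Bartlett and Mendelson (2002) then bounds the ID generalization gap by $C/(\rho\eta\sqrt n)$. Balancing these terms gives $(\rho^2n)^{-1/4}$.

That margin bound is tight when the training error has constant order (Grønlund et al., 2020; Larsen and Schalburg, 2025). To do better, we use the structure of near-optimal detectors.

## 4 Learning Framework

The relevant geometry is the width of a cap of depth $t>0$ in the dual unit ball. We measure it by
$$\omega(t)=\begin{cases}\min\{1,t^{1/q}\},&1\le p\le2,\\ \min\{1,\sqrt{(p-1)t}\},&2\le p\le\infty.\end{cases}$$
For $p\in\{1,\infty\}$, the dual ball has flat faces and $\omega\equiv1$. For every $p$, we have $\omega(1)=1$, the function $\omega$ is nondecreasing, and $\omega(t)^2/t$ is nonincreasing.

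Put $N=\rho^2n$. If $N<1$, let $\varepsilon_p=1$. Otherwise let $\varepsilon_p$ solve $N\varepsilon^3=\omega(\varepsilon)^2$, that is,
$$\varepsilon_p=\begin{cases}N^{-p/(p+2)},&1\le p\le2,\\ \min\{\sqrt{(p-1)/N},\,N^{-1/3}\},&2\le p\le\infty.\end{cases}$$
We also write
$$\xi(m)=\min\Big\{1,\sqrt{\frac dm},\frac1{\rho\sqrt m}\Big\},\qquad L=\log\frac{n+m}\rho,\qquad r=\max\{2,\min\{p,\log d\}\}.$$

### 4.1 Theoretical Supports

All proofs are in Appendices C and D.

**Theorem 2 (Lower Bound).** *If $d\ge n\varepsilon_p$, then $\mathcal M_{\rm hard}\ge c\,\varepsilon_p$. This holds even if the learner knows $A$.*

**Theorem 3 (Upper Bound).** *Let $\eta=\min\{1,C_2\sqrt{rL}\,\varepsilon_p\}$ for a suitable constant $C_2$. For all $P,A$ and every DAL solution,*
$$\mathbb ER(f_{\hat\theta+2\eta})-V\le C\sqrt r\,\big(L^{3/2}\varepsilon_p+\xi(m)\big).\tag{1}$$
*Moreover, $\mathcal M_{\rm soft}\le C\sqrt r\,(\xi(n)+\xi(m))$.*

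If $m\ge n$, then $\xi(m)\le\varepsilon_p$. For $d,m\ge n$, the two theorems therefore agree within a factor $C\sqrt r\,L^{3/2}$, uniformly in $p$. For fixed finite $p$, this factor is bounded independently of $d$. In particular, when $p<2$, every hard detector is polynomially slower than the best soft one.

Theorem 3 also yields a dimension-free counterpart of the risk estimate of Wang et al. (2023, Theorem 3).

**Corollary 1 (Risk Estimation).** *Let $\hat f=f_{\hat\theta+2\eta}$, and let $\epsilon$ be the right side of (1). For every real OOD distribution $Q$,*
$$\mathbb E\big[\mathbb E_P(1-\hat f)+\mathbb E_Q\hat f\big]\le V+\epsilon+\rho^{-1}\big(\mathrm W(Q,A)-\rho\big)_+ .$$

For the cost used by DAL, we can remove the restrictions on $d$ and $m$.

**Theorem 4 (All Regimes for the $\ell_1$ Cost).** *Let $p=1$ and*
$$\Lambda=\min\Big\{1,\ \sqrt{\frac dn},\ \frac{d^{1/4}}{\sqrt{\rho n}},\ (\rho^2n)^{-1/3}\Big\}.$$

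1. *$c(\Lambda+\xi(m))\le\mathcal M_{\rm hard}\le CL^{3/2}(\Lambda+\xi(m))$.*
2. *The worst-case expected excess risk of DAL lies between $c$ and $CL$ times $\Lambda+\xi(m)+\min\{1,d/n\}$.*
3. *$c(\xi(n)+\xi(m))\le\mathcal M_{\rm soft}\le C(\xi(n)+\xi(m))$.*

### 4.2 Proposed Algorithm

**Hard Decisions.** Compute $\hat\theta$, and accept $x$ when $s_{\hat\theta}(x)\ge-2\eta$, with $\eta$ as in Theorem 3. For $p=1$ and $d\le(n/\rho)^{2/3}$, use $\eta=0$: in this range DAL is already optimal up to logarithms.

**Soft Decisions.** Minimize $\frac1n\sum_i(1-\psi(s_\theta(x_i)))+\hat J(\theta)$ over $\Theta^0$, where the $x_i$ are the ID points. Accept $x$ with probability $\psi(s_\theta(x))$.

## 5 Conclusion

For linear heads on bounded features, a Wasserstein ball around the outliers alone controls how many ID samples are needed. In high dimension, the curvature of the dual norm sets the optimal exponent for hard detectors. A single threshold correction to DAL attains it, and no change of architecture improves it.

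## References

- Y. An and R. Gao. Generalization bounds for (Wasserstein) robust optimization. *NeurIPS*, 2021.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities. *JMLR*, 2002.
- J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
- J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- J. Clarkson. Uniformly convex spaces. *Trans. AMS*, 1936.
- Z. Fang et al. Is out-of-distribution detection learnable? *NeurIPS*, 2022.
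- B. Gärtner and M. Jaggi. Coresets for polytope distance. *SoCG*, 2009.
- A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- D. Hendrycks, M. Mazeika and T. Dietterich. Deep anomaly detection with outlier exposure. *ICLR*, 2019.
- N. Ho-Nguyen and S. Wright. Adversarial classification via distributional robustness with Wasserstein ambiguity. *Math. Program.*, 2023.
- M. Kalan and S. Kpotufe. Tight rates in supervised outlier transfer learning. arXiv:2310.04686, 2023.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
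- E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 1999.
- B. Schölkopf et al. Estimating the support of a high-dimensional distribution. *Neural Comput.*, 2001.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Q. Wang, Z. Fang, Y. Zhang, F. Liu, Y. Li and B. Han. Learning to augment distributions for out-of-distribution detection. *NeurIPS*, 2023.
- L. Xie, R. Gao and Y. Xie. Robust hypothesis testing with Wasserstein uncertainty sets. arXiv:2105.14348, 2021.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## Appendix A. Related Works

**OOD Detection Theory.** Fang et al. (2022) study learnability without auxiliary outliers. Kalan and Kpotufe (2023) give minimax rates for outlier transfer in terms of VC dimension and a transfer exponent. Wang et al. (2023, Theorem 2 and Corollary 1) prove upper bounds for the DAL risk through sup-norm covering numbers. Those numbers are infinite for halfspaces with 0–1 losses, for which the VC bound $\sqrt{d/n}+\sqrt{d/m}$ plays the same role.

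**Wasserstein Robustness.** Lee and Raginsky (2018), An and Gao (2021), and Birrell and Shen (2026) give generalization bounds when the entire distribution is perturbed. In that setting, Ho-Nguyen and Wright (2023) reduce linear classification to a regularized ramp loss. Both classes then have Lipschitz losses, whereas our ID loss remains discontinuous. Xie et al. (2021) study randomized tests between Wasserstein balls. Our soft upper bound is a standard Rademacher argument, included for comparison.

**Techniques.** One-sided Lipschitz continuity has been exploited in pricing (Cesa-Bianchi et al., 2017). Lemma 6(i) derives from it a one-sided analogue of the margin condition of Mammen and Tsybakov (1999). Gains from Euclidean curvature appear in coresets for the convex polytope distance problem (Gärtner and Jaggi, 2009). We also use an offset process in the style of Liang et al. (2015), an embedding of the type found by Kashin (1977), and Assouad's method (Tsybakov, 2009).

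## Appendix B. Notations

| Notation | Description |
|---|---|
| $P,A$ | ID and auxiliary distributions |
| $R,V$ | robust risk and its infimum over linear detectors |
| $I,J$ | ID risk and dual OOD objective |
| $\theta+t$ | $\theta$ with its threshold lowered by $t$ |
| $\omega,\varepsilon_p$ | cap width and the resulting rate |
| $N,L,r$ | $\rho^2n$, $\ \log((n+m)/\rho)$, $\ \max\{2,\min\{p,\log d\}\}$ |
| $F,\mathcal E,Z,D$ | double-sample objects defined in C.1 |

## Appendix C. Proofs of Theorems

### C.1 Double Sample

We use symmetrization, contraction, VC bounds and sub-Gaussian maximal inequalities in their standard forms (Vershynin, 2018). Let
$$\Theta=\{\|v\|_q\le1/\rho,\ |b|\le3/\rho\}.$$
This set contains $\hat\theta+t$ for $0\le t\le2$.

Draw the auxiliary sample, $2n$ ID points $x_1,\dots,x_{2n}$, and independent uniform signs $\sigma_1,\dots,\sigma_n$. Train on $x_i$ if $\sigma_i=1$ and on $x_{n+i}$ otherwise. Hold out the other point of each pair. The training and held-out points form independent samples from $P$.

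With $h_\theta=\mathbf 1[s_\theta<0]$, define
$$F(\theta)=\frac1{2n}\sum_{i=1}^{2n}h_\theta(x_i)+\hat J(\theta),\qquad Z(\theta)=\frac1{2n}\sum_{i=1}^n\sigma_i\big(h_\theta(x_{n+i})-h_\theta(x_i)\big).$$
The training objective is $F-Z$, and the held-out objective is $F+Z$. Put
$$\mathcal E=F-\min_{\mathbb R^{d+1}}F,\qquad \Theta_t=\{\theta\in\Theta:\mathcal E(\theta)\le t\}.$$
The minimum exists by Lemma 1, and $\Theta_4=\Theta$. Finally, define the pseudometric
$$D(\theta,\theta')=\max_x|s_\theta(x)-s_{\theta'}(x)|+\rho\,\big|\|v\|_q-\|v'\|_q\big|,$$
where $x$ ranges over all $2n+m$ points. Then $|\hat J(\theta)-\hat J(\theta')|\le D(\theta,\theta')$. None of $F,\mathcal E,\Theta_t,D$ depends on the signs.

### C.2 Proof of Lemma 1

The function $\psi\circ s_\theta$ dominates $f_\theta$ and is $\|v\|_q$-Lipschitz. Hence
$$\mathbb E_Qf_\theta\le\mathbb E_Q\psi(s_\theta)\le\mathbb E_A\psi(s_\theta)+\|v\|_q\mathrm W(Q,A),\tag{2}$$
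which proves the first claim.

For a nonempty closed set $S$, Blanchet and Murthy (2019, Theorem 1) give
$$\sup_{\mathrm W(Q,A)\le\rho}Q(S)=\inf_{\gamma>0}\big\{\gamma\rho+\mathbb E_A(1-\gamma\operatorname{dist}(\cdot,S))_+\big\}.$$
If $\|v\|_q=1$ and $S=\{s_\theta\ge0\}$, the distance is $(-s_\theta)_+$. Thus $R(f_\theta)=\inf_{\gamma>0}(I+J)(\gamma\theta)$. Constant detectors have risk $1=(I+J)(0)$. It follows that $V=\inf(I+J)$.

If $\|v\|_q>1/\rho$, then $J>1$. Otherwise $|\langle v,x\rangle|\le1/\rho$ on the cube, so clipping $b$ to $[-2/\rho,2/\rho]$ changes neither $I$ nor $J$. The minimum on $\Theta^0$ is attained because $I+J$ is lower semicontinuous. ∎

### C.3 Proof of Theorem 1

Let $k=\lfloor d/2\rfloor\ge d/3$. Put $x_0=0$ and $x_i=e_i/n$ for $1\le i\le k$. The distribution $P$ gives mass $\mu=1/\max\{k,2n\}$ to each $x_i$ with $i\ge1$, and the rest to $x_0$.

Let $u$ be the indicator of the last $d-k$ coordinates, and let $\ell=\|u\|_p\ge1/2$. Take $A$ to be the point mass at
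$$a=-u+\frac1{k+1}\sum_{i=0}^kx_i.$$
A halfspace at distance $M$ from $a$ has OOD term $\min\{1,\rho/M\}$, both empirically and in the population. The halfspace $\langle u,x\rangle\ge0$ accepts every $x_i$ and has distance $\ell$. Therefore $V\le\rho/\ell\le2\rho$, and the empirical optimum is also at most $2\rho$.

The DAL detector is consequently a halfspace $\{\langle w,x\rangle\ge z\}$ with $\|w\|_q=1$. It accepts some sample point and has $M>\rho$. No halfspace strictly farther from $a$ can accept all the sample points that it accepts. With $g_i=\langle w,x_i\rangle$, so that $g_0=0$,
$$M=\langle w,u\rangle-\frac1{k+1}\sum_{i=0}^k(g_i-z).\tag{3}$$

We first show that $z\ge0$. Otherwise, replace $z$ by $0$ and adjust $w_1,\dots,w_k$ so that each $g_i$ becomes $\min\{g_i-z,0\}$. Accepted support points stay accepted, and no $|w_i|$ increases. No summand in (3) increases, and the one with $i=0$ strictly decreases. The distance therefore increases, a contradiction.

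Now suppose that an unsampled $x_j$ with $j\ge1$ is accepted. Then $w_j\ge0$. Decrease $w_j$ by a small $\zeta>0$. No sample point changes status, and (3) increases by a positive multiple of $\zeta$. Since $q>1$, the norm of $w$ is at most $1+o(\zeta)$. The distance again increases, a contradiction.

So DAL rejects every unsampled point among $x_1,\dots,x_k$. Their mass $U$ satisfies
$$\mathbb EU\ge k\mu(1-n\mu)\ge\min\{1/2,\,k/(4n)\}.$$
If $d\ge6n$, then $U\ge1-n/k\ge1-3n/d$ on every sample.

Finally, some $x_i$ is accepted, so $M\le\ell+1/n$. The OOD term is thus at least $V-4\rho/n$. Since $4\rho/n\le0.16\,\mathbb EU$, the expected excess risk is at least $0.84\,\mathbb EU\ge\min\{1,d/n\}/15$. ∎

### C.4 Proof of Theorem 2

Write $\varepsilon=\varepsilon_p$, and let $c_0,k_d$ be as in Lemma 4. We apply Lemma 5 with
$$\lambda=c_1\varepsilon,\qquad k=\lceil n\lambda\rceil,\qquad t=\lambda/32,\qquad c_1=\min\{10^{-6},c_0/2\}.$$
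Either $k=1$ or $k\le2n\lambda\le c_0d$, so $k\le k_d$.

Put $K=\max\{1,N\varepsilon^2\}$. Since $t\le\varepsilon\le1$, we have $\omega(t)^2\ge t\,\omega(\varepsilon)^2/\varepsilon\ge tK$. On the other hand,
$$(100\rho\lambda\sqrt k)^2\le10^4(N\lambda^3+\lambda^2)\le2\cdot10^4c_1\lambda K\le tK.$$
Lemma 5 therefore gives $\mathcal M_{\rm hard}\ge\lambda/128-\lambda/256=c_1\varepsilon/256$. ∎

### C.5 Proof of Theorem 3 and Corollary 1

**Reduction.** Fix any $\eta\in[0,1]$. Let $\Gamma\subset\Theta$ be independent of the signs, with every point of $\Theta$ within $D$-distance $\eta$ of some point of $\Gamma$.

Choose $\tilde\theta\in\Gamma$ within $\eta$ of $\hat\theta+\eta$. On all data points,
$$s_{\hat\theta}\le s_{\tilde\theta}\le s_{\hat\theta}+2\eta.$$
Also, $\tilde\theta$ is within $2\eta$ of both $\hat\theta$ and $\hat\theta+2\eta$. If $\theta^\circ$ minimizes $F$, it follows that
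$$(F+Z)(\hat\theta+2\eta)\le(F+Z)(\tilde\theta)+2\eta,$$
$$(F-Z)(\tilde\theta)\le(F-Z)(\hat\theta)+2\eta\le\min F-Z(\theta^\circ)+2\eta.$$
The identity $\mathcal E+Z=2(\mathcal E-Z)+(3Z-\mathcal E)$ now gives
$$(F+Z)(\hat\theta+2\eta)\le\min F+6\eta-2Z(\theta^\circ)+\sup_\Gamma(3Z-\mathcal E).$$

The left side has expectation $\mathbb E(I+\hat J)(\hat\theta+2\eta)$. Moreover, $\mathbb EZ(\theta^\circ)=0$ and $\mathbb E\min F\le V$. By Lemma 2,
$$\mathbb E(I+J)(\hat\theta+2\eta)-V\le6\eta+\mathbb E\sup_\Gamma(3Z-\mathcal E)+C\sqrt r\,\xi(m).\tag{4}$$

**Hard detectors.** We prove (1) with $I+J$ in place of $R$, which suffices by Lemma 1. Take $C_2^2=288C_1$, with $C_1\ge1$ from Lemma 7. If $\eta=1$, the claim follows from $I+J\le3$ on $\Theta$.

Otherwise $N>1$ and $\varepsilon_p\ge N^{-1/2}$, so $L/n\le\eta^2\le\eta$. For $t\ge\eta$, we have $\omega(t)^2/t\le N\varepsilon_p^2$, and hence
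$$rL\,\omega(t)^2/\rho^2\le nt\eta^2/C_2^2.\tag{5}$$

Let $\Gamma$ be a maximal subset of $\Theta$ with pairwise distances greater than $\eta$. For dyadic $t\in[\eta,4]$, Lemma 7 and (5) give
$$\log|\Gamma\cap\Theta_t|\le\Pi(t,\eta)\le nt/288.$$
Lemma 8 thus applies with $\tau=\eta$. Its sum has at most $3L$ terms, each at most $\eta$ by (5). Substituting in (4) proves (1).

Corollary 1 follows from the same bound on $I+J$, inequality (2), and $\|v\|_q\le1/\rho$.

**Soft detectors.** By (2),
$$R(\psi\circ s_\theta)\le\mathbb E_P[1-\psi(s_\theta)]+J(\theta)\le I(\theta)+J(\theta).$$
The soft algorithm minimizes the empirical version of the middle expression. Applying Lemma 2 to $P$ and to $A$ proves the claim. ∎

### C.6 Proof of Theorem 4

Let $\phi(d)=\min\{1,\sqrt{d/n},d^{1/4}/\sqrt{\rho n}\}$ and $d_*=(n/\rho)^{2/3}$. At $d=d_*$, both $d/n$ and $d^{1/4}/\sqrt{\rho n}$ equal $N^{-1/3}$. Consequently,
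$$\begin{aligned}d\le d_*&:\quad\min\{1,d/n\}\le\phi(d)=\Lambda,\\ d\ge d_*&:\quad\Lambda=\phi(d_*)=\varepsilon_1,\quad\phi(d)\le\min\{1,d/n\}.\end{aligned}\tag{6}$$

**Upper bounds.** We claim that
$$\mathbb ER(f_{\hat\theta})-V\le CL\big(\phi(d)+\min\{1,d/n\}+\xi(m)\big).\tag{7}$$
Put $\tau=1152\,dL/n$. If $\tau>1$, the claim is trivial. Otherwise apply (4) and Lemma 8 with $\eta=0$ and $\Gamma=\Theta$. The summands in Lemma 8 are at most
$$\sqrt{2Lt\min\{(\rho t)^{-2},d\}/n}.$$
These increase geometrically up to $t=1/(\rho\sqrt d)$ and decrease geometrically afterwards. Since $t\le4$ and $d\le n$, their sum is at most $C\sqrt L\,\phi(d)$. This proves (7).

All three upper bounds now follow from (6), (7) and Theorem 3.

**Hard lower bounds.** Apply Lemma 5 with
$$k=\min\{k_d,\lceil d_*\rceil\},\qquad\lambda=\tfrac1{100}\min\{1,1/(\rho\sqrt k)\}.$$
Since $\omega\equiv1$, we may let $t\downarrow0$. As $k$ has order $\min\{d,d_*\}$,
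$$\mathcal M_{\rm hard}\ge c\min\{\phi(k),1/(\rho\sqrt k)\}\ge c\Lambda.$$
The term $\xi(m)$ follows from $\mathcal M_{\rm hard}\ge\mathcal M_{\rm soft}$ and the argument below. Theorem 1 supplies the additional term for DAL.

**Soft lower bound.** Take $u,u^*,z_i$ from Lemma 4 with $k=\min\{k_d,\lfloor(100\rho)^{-2}\rfloor\}$. Let $\Delta=\frac13\min\{1,\sqrt{k/\min\{n,m\}}\}$ and $\sigma\in\{\pm1\}^k$.

The distribution with the smaller sample gives $z_i$ mass $(1+\sigma_i\Delta)/(4k)$, and the other gives it mass $1/(4k)$. Put the remaining ID mass at $4\rho u$ and the remaining auxiliary mass at $-4\rho u$. Both remainders are at least $2/3$.

Let $\beta_i^*=\mathbf 1[P(z_i)>A(z_i)]$. Moving mass $1/8$ from $-4\rho u$ to $4\rho u$ costs $\rho$. Thus every $f$ satisfies
$$R(f)\ge\frac18+\sum_i\min\{P(z_i),A(z_i)\}+\frac\Delta{4k}\sum_i|f(z_i)-\beta_i^*|.$$

Lemma 4 gives $y$ with $\langle y,z_i\rangle=4\rho(2\beta_i^*-1)$ and $\|y\|_\infty\le1$. The score $\langle u^*+y,x\rangle/(8\rho)-1/2$ takes the values $0,-1,\beta_i^*-1$ at $4\rho u,-4\rho u,z_i$, respectively. Its value of $I+J$ is $\frac18+\sum_i\min\{P(z_i),A(z_i)\}$, which bounds $V$ from above.

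Flipping one sign gives $\chi^2$ divergence at most $(\Delta/2k)^2(6k+3/2)\le2\Delta^2/k$ per observation. The sample KL divergence is therefore at most $1/4$. As in Lemma 5, each $|\hat f(z_i)-\beta_i^*|$ has average expectation at least $1/4$. Hence $\mathcal M_{\rm soft}\ge\Delta/16\ge c(\xi(n)+\xi(m))$. ∎

## Appendix D. Necessary Lemmas

Let $r'$ be conjugate to $r$. Then
$$\|v\|_{r'}\le e\|v\|_q.\tag{8}$$
Indeed, if $r\ge p$, then $r'\le q$. Otherwise $r\ge\log d$, and $\|v\|_{r'}\le d^{1/r}\|v\|_1\le e\|v\|_q$.

**Lemma 2.** *For independent $a_1,\dots,a_m$ from any distribution $A$ on the cube,*
$$\mathbb E\sup_{\theta\in\Theta}\Big|\frac1m\sum_i\psi(s_\theta(a_i))-\mathbb E_A\psi(s_\theta)\Big|\le C\sqrt r\,\xi(m).$$

*Proof.* The left side is at most one. Since $\psi(s)=\int_{-1}^0\mathbf 1[s\ge z]\,dz$, the VC bound for halfspaces gives $C\sqrt{d/m}$.

Khintchine's inequality, applied in each coordinate, gives $\mathbb E\|m^{-1}\sum_i\sigma_ia_i\|_r\le\sqrt{r/m}$. Symmetrization, contraction and (8) then give $C\sqrt r/(\rho\sqrt m)$. ∎

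**Lemma 3.** *If $\|w\|_q,\|w'\|_q\le\nu\le1$ and $\|(w+w')/2\|_q\ge\nu-2t$, then $\|w-w'\|_q\le4\omega(t)$.*

*Proof.* This is immediate when $\omega(t)=1$. For $2\le q<\infty$, the inequality of Clarkson (1936) gives
$$\Big\|\frac{w-w'}2\Big\|_q^q\le\frac{\|w\|_q^q+\|w'\|_q^q}2-\Big\|\frac{w+w'}2\Big\|_q^q\le2qt\le2^qt.$$
For $1<q\le2$, the inequality of Ball et al. (1994) gives
$$(q-1)\Big\|\frac{w-w'}2\Big\|_q^2\le\frac{\|w\|_q^2+\|w'\|_q^2}2-\Big\|\frac{w+w'}2\Big\|_q^2\le4t.$$
Now use $q-1=1/(p-1)$. ∎

**Lemma 4.** *There is $c_0>0$ such that the following holds for $1\le k\le k_d:=\max\{1,\lfloor c_0d\rfloor\}$. There are a subspace $\mathcal Y$, vectors $u,u^*$ orthogonal to it, and $z_1,\dots,z_k\in\mathcal Y$ such that:*

1. *$\|u\|_p=\|u^*\|_q=\langle u^*,u\rangle=1$, $\|u\|_\infty\le3$ and $\|z_i\|_\infty\le1/2$.*
2. *For each $g\in\mathbb R^k$, some $y\in\mathcal Y$ has $\langle y,z_i\rangle=g_i$ for all $i$ and $\|y\|_\infty\le25|g|$. Here $|g|$ is the usual Euclidean norm.*
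3. *If $y\in\mathcal Y$ and $\|y\|_\infty\le\omega(t)$, then $\|u^*+y\|_q\le1+t$.*

*Proof.* Let $d'=\lfloor d/3\rfloor\ge d/5$ and $\mathcal Y=\{(\zeta,-\zeta,0):\zeta\in\mathbb R^{d'}\}$.

For $p\le2$, let $u,u^*$ be the indicator of the last $d-2d'$ coordinates, normalized in $\|\cdot\|_p$ and $\|\cdot\|_q$, respectively. Disjoint supports give $\|u^*+y\|_q^q\le1+t$ for finite $q$, and $\|u^*+y\|_\infty=1$ for $q=\infty$.

For $p>2$, let $u=u^*=\mathbf 1$. Bernoulli's inequality gives $(1+y_j)^q\le1+qy_j+(q-1)y_j^2$ when $y_j\ge-1$. Averaging and using $\sum_jy_j=0$ proves part 3.

Take independent uniform $\zeta_i\in\{\pm1\}^{d'}$ and set $z_i=\frac12(\zeta_i,-\zeta_i,0)$. For a unit vector $\alpha\in\mathbb R^k$, let
$$G(\alpha)=\frac1{d'}\sum_j\Big|\sum_i\alpha_i\zeta_{ij}\Big|.$$
Its mean lies in $[1/\sqrt2,1]$ (Szarek, 1976). Its summands are independent and uniformly sub-Gaussian, so $G(\alpha)\in[0.6,1.1]$ except with probability $2e^{-cd'}$.

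For $k\le c_0d$, some realization satisfies this on a $1/4$-net of the sphere with at most $9^k$ points. On the whole sphere, $\sup G\le1.1/(3/4)<1.5$ and $\inf G\ge0.6-1.5/4>1/5$. For $k=1$, we have $G=1$ in any dimension.

Therefore $\|\sum_i\alpha_iz_i\|_1\ge|\alpha|/25$ for all $\alpha$. By Hahn–Banach, the functional $\sum_i\alpha_iz_i\mapsto\sum_i\alpha_ig_i$ is represented by some $y$ with $\|y\|_\infty\le25|g|$. Orthogonal projection onto $\mathcal Y$ preserves each $\langle y,z_i\rangle$ and does not increase the sup norm. ∎

**Lemma 5.** *Let $1\le k\le k_d$, $0<\lambda\le1$ and $t>0$ satisfy $100\rho\lambda\sqrt k\le\omega(t)$. Even if $A$ is known,*
$$\mathcal M_{\rm hard}\ge\tfrac1{128}\min\{\lambda,\sqrt{\lambda k/n}\}-t/8.$$

*Proof.* **Construction.** Put $\mu=\lambda/16$ and $\Delta=\frac12\min\{1,\sqrt{k/(n\lambda)}\}$. For $\sigma\in\{\pm1\}^k$, define $A$ and $P_\sigma$ as follows. All the points lie in the cube.

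| Distribution | Point | Mass |
|---|---|---|
| $A$ | $a_0=-4\rho u$ | $7/8$ |
| $A$ | $z_i$ | $1/(8k)$ |
| $P_\sigma$ | $x_i=z_i+4\rho u$ | $1/(4k)$ |
| $P_\sigma$ | $x_i'=z_i+4(1-\lambda)\rho u$ | $\mu(1+\sigma_i\Delta)/k$ |
| $P_\sigma$ | $x_0=4\rho u$ | the remainder, above $1/2$ |

**Risk of an arbitrary hard detector.** Let $\beta_i=f(x_i')$. We claim that
$$R(f)\ge B_\sigma(\beta):=\frac3{16}+\frac\mu k\sum_i\big[\beta_i+(1+\sigma_i\Delta)(1-\beta_i)\big].\tag{9}$$
If $f$ rejects $x_0$, this holds because $B_\sigma<1/2$.

Otherwise, move the mass at $z_i$ to $x_i'$ if that point is accepted, and to $x_i$ if only $x_i$ is accepted. Let $T$ be the set of indices moved. The cost is
$$\sum_{i\in T}\frac{\rho(1-\lambda\beta_i)}{2k}\le\frac\rho2.$$
Spend the remaining budget moving mass from $a_0$ to $x_0$, at price $8\rho$ per unit. This uses mass at most $1/8$. The accepted OOD mass is then at least
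$$\frac18+\sum_{i\in T}\frac{1+\lambda\beta_i}{16k}.$$
For $i\notin T$, we have $\beta_i=0$, and rejecting $x_i$ costs $1/(4k)\ge1/(16k)$. Adding the ID loss at the points $x_i'$ proves (9).

**The linear benchmark.** Let $\beta_i^*=\mathbf 1[\sigma_i=1]$. Lemma 4 gives $y\in\mathcal Y$ with $\langle y,z_i\rangle=4\rho\lambda\beta_i^*$ and $\|u^*+y\|_q\le1+t$. The score $s(x)=\langle u^*+y,x\rangle/(8\rho)-1/2$ satisfies
$$s(x_0)=0,\quad s(a_0)=-1,\quad s(z_i)=\frac{\lambda\beta_i^*-1}2,\quad s(x_i)=\frac{\lambda\beta_i^*}2,\quad s(x_i')=\frac{\lambda(\beta_i^*-1)}2.$$
Evaluating $I+J$ gives $V\le B_\sigma(\beta^*)+t/8$. With (9),
$$R(f)-V\ge\frac{\mu\Delta}k\sum_i|\beta_i-\beta_i^*|-\frac t8.$$

**Testing.** If $\sigma,\sigma'$ differ in one coordinate, then
$$\chi^2(P_\sigma,P_{\sigma'})\le(2\mu\Delta/k)^2(2k/\mu+2)\le\lambda\Delta^2/k.$$
The KL divergence between the sample laws is thus at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

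Under a uniform $\sigma$, every $[0,1]$-valued estimate of $\beta_i^*$ therefore has expected absolute error at least $1/4$. The average excess risk is at least $\mu\Delta/4-t/8$, as claimed. ∎

The remaining lemmas concern the double sample of C.1, with the $2n+m$ points fixed.

**Lemma 6.** *Suppose that $\theta,\theta'\in\Theta_t$ and $D(\theta,\theta')\le t$. Then:*

*(i) $Z(\theta)-Z(\theta')$ is sub-Gaussian with variance proxy $4t/n$;*

*(ii) $\rho\|v-v'\|_q\le4\omega(t)$.*

*Proof.* (i) Let $\pi$ be the fraction of the $2n$ ID points with $-t\le s_\theta<0$. Then
$$0\le\mathcal E(\theta+t)\le\mathcal E(\theta)-\pi+t,$$
so $\pi\le2t$. Every ID point rejected by $\theta$ and accepted by $\theta'$ is counted in $\pi$. By symmetry, the two detectors disagree on at most $8tn$ of the ID points. The squared coefficients of the signs in $Z(\theta)-Z(\theta')$ therefore sum to at most $16tn/(2n)^2=4t/n$.

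(ii) Assume $\|v\|_q\ge\|v'\|_q$. Let $\bar\theta=(\theta+\theta')/2+t/2$ be the midpoint with a lowered threshold. On all data points, $s_\theta\le s_{\bar\theta}\le s_\theta+t$. Passing from $\theta$ to $\bar\theta$ thus does not increase the ID error, and it increases the ramp term by at most $t$. Hence
$$0\le\mathcal E(\bar\theta)\le2t-\rho\|v\|_q+\rho\|(v+v')/2\|_q.$$
Apply Lemma 3 to $\rho v$ and $\rho v'$. ∎

Let $\Pi(t,\delta)$ be the logarithm of the least number of parts in a partition of $\Theta_t$ into sets of $D$-diameter at most $\delta$. Put
$$H(t)=\frac{rL\,\omega(t)^2}{\rho^2t^2}.$$

**Lemma 7 (Entropy of Near-Optimal Detectors).** *For $t\in\{4,2,1,\frac12,\dots\}$ and $1/n\le\delta\le t$,*
$$\Pi(t,\delta)\le C_1\frac{rL\,\omega(t)^2}{\rho^2\delta^2}.$$

*Proof.* We use Theorem 4 of Zhang (2002). Given $M$ points with $\|x_i\|_r\le1$, the vectors $(\langle v,x_i\rangle)_{i\le M}$ with $\|v\|_{r'}\le a$ can be covered by $K$ sup-norm balls of radius $\zeta$, where
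$$\log_2K\le36(r-1)(a/\zeta)^2\log_2\big(2\lceil4a/\zeta+2\rceil M+1\big).$$

Consider any nonempty $G\subset\Theta$ whose pairs satisfy
$$\rho\|v-v'\|_q\le4\omega(t),\qquad\rho|b-b'|\le6\omega(t).\tag{10}$$
Center its weight vectors at one of them. By (8), Zhang's bound applies with $a=4e\,\omega(t)/\rho$, $\zeta=\delta/6$ and $M=2n+m$. Also divide the ranges of $b$ and $\rho\|v\|_q$ into intervals of length $\delta/3$. Since $1\le\omega(t)/(\rho\delta)\le n/\rho$, this partitions $G$ into at most
$$\exp\big(CH(t)(t/\delta)^2\big)$$
sets of diameter at most $\delta$.

The whole of $\Theta$ satisfies (10) with $t=4$, so $\Pi(4,4)\le CH(4)$. Every subset of $\Theta_t$ with diameter at most $t$ also satisfies (10). This follows from Lemma 6(ii), the bound $|b-b'|\le t+\|v-v'\|_q$, and $\rho t\le\omega(t)$. Therefore
$$\Pi(t,\delta)\le\Pi(t,t)+CH(t)(t/\delta)^2.\tag{11}$$

For $t\le2$, the inclusion $\Theta_t\subset\Theta_{2t}$ gives
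$$\Pi(t,t)\le\Pi(2t,t)\le\Pi(2t,2t)+4CH(2t).$$
Since $H(2t)\le H(t)/2$, summing yields $\Pi(t,t)\le CH(t)$. Substitute this in (11). ∎

**Lemma 8.** *Let $L/n\le\tau\le1$, and let $\mathcal T$ be the set of powers of two in $[\tau,4]$. Suppose that $\Gamma\subset\Theta$ satisfies*
$$\min\{\log|\Gamma\cap\Theta_t|,\ 4dL\}\le nt/288\qquad\text{for all }t\in\mathcal T.$$
*Then*
$$\mathbb E_\sigma\sup_\Gamma(3Z-\mathcal E)\le C\tau+C\sum_{t\in\mathcal T}\sqrt{\frac{t\min\{H(t),dL\}}n}.$$

*Proof.* By Sauer's lemma, halfspaces induce at most $(2n+1)^{d+1}\le e^{2dL}$ patterns on the ID points. There are therefore at most $e^{4dL}$ distinct random variables $Z(\theta)-Z(\theta')$.

For each $t\in\mathcal T$, fix a partition attaining $\Pi(t,t)$. Let $\pi_t$ map each $\theta\in\Theta_t$ to a representative of its part, and let $G_t$ be the set of representatives. By telescoping, $Z$ is bounded on every $G_t$ by
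$$S=\max_{G_4}|Z|+\sum_{t\in\mathcal T,\ t\le2}\ \max_{\theta\in G_t}|Z(\theta)-Z(\pi_{2t}\theta)|.$$
Each $Z(\theta)$ has variance proxy $1/(4n)$. By Lemma 6(i), the increments at level $t$ have proxy $8t/n$. Lemma 7, the pattern count and the maximal inequality give
$$\mathbb ES\le C\sum_{t\in\mathcal T}\sqrt{t\min\{H(t),dL\}/n}.$$

For $\theta\in\Gamma$, take the least $t\in\mathcal T$ with $\mathcal E(\theta)\le t$. Then $\mathcal E(\theta)\ge t/2-\tau$, so
$$3Z(\theta)-\mathcal E(\theta)\le3S+\tau+X_{t,\theta},\qquad X_{t,\theta}=3\big(Z(\theta)-Z(\pi_t\theta)\big)-t/2.$$
Lemma 6(i) gives
$$\mathbb Ee^{nX_{t,\theta}/72}\le e^{nt/288-nt/144}=e^{-nt/288}.$$
By hypothesis, at most $e^{nt/288}$ distinct variables $X_{t,\theta}$ occur at level $t$. Jensen's inequality then yields
$$\mathbb E\max_{t,\theta}X_{t,\theta}\le\frac{72}n\log|\mathcal T|\le\frac{CL}n\le C\tau.\qquad∎$$

## Appendix E. Further Discussions

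### E.1 Understanding Theoretical Results

Consider $t$-optimal detectors whose scores and norm penalties agree to within $t$. By Lemma 6, their weights differ by $O(\omega(t)/\rho)$. At score resolution $t$, this leaves about $\omega(t)^2/(\rho t)^2$ binary choices.

These choices affect ID mass $O(t)$, on which the sample has $O(nt)$ observations. Equating the two counts gives $\rho^2nt^3=\omega(t)^2$. Lemma 5 realizes this balance, and Lemmas 7 and 8 show that no instance is harder by more than logarithmic factors.

### E.2 Limitations

The results concern expected 0–1 risk, fixed features and a linear benchmark. They make no claim about networks trained with cross-entropy or about thresholds calibrated on validation data. The upper bounds assume exact minimization of a nonconvex objective. As in the DAL risk, the worst OOD distribution may depend on the learned detector.

We do not close the logarithmic gaps for hard detectors. For $p>1$, we also leave open the optimal rates for $d<n\varepsilon_p$, for $m<n$, and for soft detectors.
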